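# Online Robust Control of Unknown Nonlinear Systems: The Optimal Trade-off between Attenuation and Learning Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what it costs not to know the system in the online robust control problem of Muthirayan and Khargonekar. A nonlinear system is driven by adversarial disturbances, the controller has a short preview, and performance is measured by $R^p_T(\gamma)$, the excess of the total cost over $\gamma$ times the disturbance energy. Suppose the dynamics depend on an unknown $d$-dimensional parameter with Hölder smoothness $k$, and that the attenuation $\gamma_0$ is robustly achievable when the parameter is known. We determine the minimax order of $R^p_T(\gamma_0+\delta)$ jointly in $T$ and $\delta\in[0,1]$, with no logarithmic gaps. At $\delta=0$ it is $T^{d/(d+k)}$. For $\delta>0$ and large $T$ it is $\delta^{-d/k}$ when $k\ge d$, and $\delta^{-k/d}T^{1-k/d}$ when $k<d$. Hence a bounded learning cost can be guaranteed exactly when $k\ge d$. One deterministic controller attains all these rates without knowing $T$, $\delta$ or $k$. It has no estimation phase and needs neither excitation, identifiability nor convexity.

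## 1 Introduction

This work concerns the regulation of an unknown nonlinear system whose disturbances are adversarial but visible a few steps ahead. Muthirayan and Khargonekar [1] proposed to judge a controller for this problem by

$$R^p_T(\gamma)=\Big(\sum_{t=1}^T c_t(x_t,u_t)-\gamma\sum_{t=1}^T\|w_t\|^2\Big)_+ ,$$

where $\gamma$ is the *attenuation*. For a known system, they show that a Receding Horizon Controller (RHC) has $R^p_T(\gamma_c)=O(1)$ at an explicit level $\gamma_c$. For a system with an unknown parameter, they spend $N$ steps on estimation, assume an estimator of accuracy $g(N)$, and obtain $R^p_T(\gamma_c)=O(N+(T-N)g(N))$. This is $O(1)$ if the parameter can be identified exactly in finite time, and $O(T^{2/3})$ if $g(N)=N^{-1/2}$.

That bound leaves the difficulty of learning inside an assumption, and the learning problem is an unusual one. Because the disturbance is previewed, every transition is an *exact* equation for the parameter. Because the disturbance is adversarial, these equations can be uninformative for as long as the adversary wishes, so an accurate estimator need not exist. Moreover, changing the model causes a transient, which the adversary can meet with a large disturbance.

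Let $\gamma_0$ be an attenuation that is achievable when the system is known. We ask:

*1. Can $\gamma_0$ be kept when the system is unknown?  2. If we concede $\delta$, how small can $R^p_T(\gamma_0+\delta)$ be?*

### 1.1 Contribution

The answer depends on the dimension $d$ of the parameter and on the smoothness $k$ of the dynamics *in the parameter*. Define

$$\rho(T,\delta)=\begin{cases}\min\{T^{d/(d+k)},\ \delta^{-d/k}\}, & k\ge d,\\[2pt] \min\{T^{d/(d+k)},\ \delta^{-k/d}\,T^{1-k/d}\}, & k<d,\end{cases}\tag{1}$$

with $\rho(T,0)=T^{d/(d+k)}$.

First, we give a controller with $R^p_T(\gamma_0+\delta)=O(\rho(T,\delta))$ simultaneously for all $T$ and all $\delta\in[0,1]$ (Theorem 1). In particular, $R^p_T$ is sublinear at $\gamma_0$ itself. The controller refits its model whenever the accumulated prediction error exceeds an observable price for restarting. Combined with the RHC, it gives $R^p_T(\gamma_c)=O(1)$ for every $C^d$ parameterization, identifiable or not (Corollary 1).

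Second, we prove a matching lower bound for all $T$ and $\delta$, valid for randomized controllers (Theorem 2). For $k<d$ we also give a single family of scalar systems on which no controller keeps $R^p_T(\gamma)$ bounded at any finite $\gamma$, although the disturbance can be cancelled exactly when the parameter is known.

The main technical step is a sharp bound on the errors of successively falsified models (Lemma 3). If the models are tried in the order of a Peano curve, these errors are $(d/k)$-th power summable. This settles the critical case $k=d$.

### 1.2 Notations

We write $a_{i:j}=(a_i,\dots,a_j)$ and $I=[0,1]^d$. The Euclidean norm is $\|\cdot\|$ and the maximum norm is $\|\cdot\|_\infty$. For a set $S$, its Lebesgue measure is $|S|$, and $\|g\|_S=\sup_S|g|$. The letter $C$ denotes constants that depend only on $d,k,M$ and the constants $\underline\alpha,\overline\sigma,w_c,B,L,\gamma_0$ introduced below. They do not depend on $T$, $\delta$, or the state and input dimensions.

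## 2 Preliminaries

The system is

$$x_{t+1}=f(x_t,u_t,w_t;\theta^*),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\quad w_t\in\mathcal W.\tag{2}$$

The function $f$ is known, continuous and defined for all $\theta\in I$. The set $\mathcal U$ is compact. The unknown parameter $\theta^*$ lies in a known compact set $\Theta\subseteq I$. As in [1], a policy with preview $M\ge1$ chooses $u_t$ from $x_{1:t}$, $u_{1:t-1}$, $w_{1:t+M-1}$ and $c_{1:t+M-1}$. The adversary chooses the disturbances freely in $\mathcal W$, and the cost sequence from a given admissible class.

**Assumption 1 (Disturbance and Cost).** *The set $\mathcal W$ is compact, contains $0$, and satisfies $\|w\|\le w_c$ for $w\in\mathcal W$. Each $c_t$ is continuous and $\alpha_c$-Lipschitz in $x$. There are $\underline\alpha>0$ and a known function $\sigma$ with $c_t(x,u)\ge\underline\alpha\,\sigma(x)\ge0$.*

**Definition 1.** *Let $k>0$. A function $g:I\to\mathbb R$ belongs to $\mathcal H^k(B)$ if $\sup g-\inf g\le B$ and, for each $y\in I$, there is a polynomial $P_y$ of degree less than $k$ with $|g(z)-P_y(z)|\le B\|z-y\|_\infty^k$ for all $z\in I$.*

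The case $k=1$ is Lipschitz continuity. By Taylor's theorem, every $C^k$ function on $I$ belongs to some $\mathcal H^k(B)$.

**Assumption 2 (System).** *(i) There is a compact set $\mathcal X$, on which $\sigma\le\overline\sigma$, that contains every state reachable from $x_1$ for every $\theta^*\in\Theta$. (ii) For every $(x,u,w)\in\mathcal X\times\mathcal U\times\mathcal W$ and every unit vector $v$, the function $\theta\mapsto v^\top f(x,u,w;\theta)$ belongs to $\mathcal H^k(B)$.*

Part (i) is the bounded-input stability assumed in [1], made uniform over $\Theta$. Part (ii) takes the place of the estimator assumed there.

## 3 Related Works

*Control with preview*: The metric and the setting come from [1]. The sequel [2] sharpens the attenuation bound for known linear systems, and [3] studies $\mathcal H_\infty$ preview control of known linear systems. The RHC argument in our Lemma 1(i) is that of [1], which goes back to [4].

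*Switching and consistent models*: Discarding candidates as the data refute them is a classical idea in adaptive control [5, 6, 7]. The closest work is that of Ho, Le, Doyle and Yue [8], from whom we take the architecture of a robust controller driven by a consistent model. They bound the number of violations of a specification at a fixed robustness margin, using packing numbers when the consistent sets are not convex. For Lipschitz parameterizations, packing allows $\varepsilon^{-d}$ models to be falsified by an error of size $\varepsilon$, and it gains nothing from further smoothness. Our count is $\varepsilon^{-d/k}$, which is what makes a bounded learning cost possible. Minimax results for a scalar problem and for finite sets of linear systems appear in [9] and [10].

*Online learning*: Regret of order $\sqrt T$ is known for nonlinear systems with unobserved stochastic noise [11, 12]. That information structure differs from ours, so the rates are not directly comparable. Lemma 3 is a bound of eluder-dimension type [13] for exact data. With exact data, pure prediction has bounded total loss for classes with polynomial covering numbers [14]. Theorem 2 shows that control does not inherit this property. Exponents of the form $1-k/d$ also occur in noise-free bandits [15, 16], where smoothness and dimension refer to the action and there is no attenuation to trade.

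*Techniques*: Our refitting rule is of rent-or-buy type [17]. The proof of Lemma 3 uses the determinant argument behind barycentric spanners [18], and Yomdin's observation that a nearly polynomial function has a thin zero set [19]. Searching along space-filling curves is standard in Lipschitz optimization [20].

## 4 Online Controller: Algorithms

### 4.1 System is known

We treat the known-system controller as a component. Put

$$E_t=\sum_{j=t}^{t+M-1}\|w_j\|^2,\qquad p_t=\sigma(x_t)+E_t .$$

Both quantities are available at time $t$.

**Assumption 3 (Known-System Controller).** *There are $\gamma_0\ge0$ and $L>0$ such that each $\theta\in\Theta$ has a deterministic policy $\pi_\theta$ with preview $M$ and the following property. Start $\pi_\theta$ at any time $t_0$ and any state, on system (2) with any $\theta^*\in\Theta$. Let $\xi_j=x_{j+1}-f(x_j,u_j,w_j;\theta)$. Then for all $t>t_0$,*

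$$\sum_{j=t_0}^{t-1}c_j(x_j,u_j)\le\gamma_0\sum_{j=t_0}^{t-1}\|w_j\|^2+L\Big(p_{t_0}+p_t+\sum_{j=t_0}^{t-1}\|\xi_j\|\Big).\tag{3}$$

When $\theta=\theta^*$, this gives $R^p_T(\gamma_0)=O(1)$. When the model is wrong, the policy pays in proportion to its prediction errors. Lemma 1 verifies the assumption for the RHC, and for arbitrary controllers of incrementally stable systems.

### 4.2 System is unknown

The parameters consistent with the data at time $t$ form the compact set

$$\Theta_t=\{\theta\in\Theta:\ f(x_j,u_j,w_j;\theta)=x_{j+1}\text{ for all }j<t\},$$

which contains $\theta^*$.

> **Algorithm 1: Online Robust Control with Priced Refitting**
>
> Set $A=0$. For $t=1,2,\dots$:
>
> 1. Observe $x_t$ and the preview, and compute $p_t$.
> 2. If $t=1$ or $A>p_t$: select $\hat\theta\in\Theta_t$, start $\pi_{\hat\theta}$ afresh, and set $A=0$.
> 3. Apply the input $u_t$ given by $\pi_{\hat\theta}$.
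> 4. Add $\|x_{t+1}-f(x_t,u_t,w_t;\hat\theta)\|$ to $A$.

#### 4.2.1 Discussion

By (3), a restart at time $t$ costs at most $2Lp_t$. The algorithm therefore refits readily in quiet periods, and postpones refitting while the disturbance is large.

When $k\ne d$, any selection from $\Theta_t$ gives the optimal rate. A global least-squares fit is one example. When $k=d$, the order of selection enters the analysis. By [21], there is a continuous surjection $\psi:[0,1]\to I$ and a constant $K=K(d)\ge1$ such that

$$\|\psi(s)-\psi(s')\|_\infty\le K|s-s'|^{1/d},\qquad |\psi^{-1}(S)|=|S|\ \text{ for all Borel }S\subseteq I.\tag{4}$$

The *Peano rule* selects $\hat\theta=\psi(s)$ for the least $s$ with $\psi(s)\in\Theta_t$. The sets $\Theta_t$ decrease, so the selected values of $s$ are nondecreasing.

Finding a consistent parameter can be computationally hard, and we make no claim of efficiency.

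## 5 Analysis and Results

We first verify Assumption 3, then analyze Algorithm 1, and finally prove the lower bounds.

### 5.1 Analysis for the Known System

Let $V^t_M(x,w_{t:t+M-1};\theta)$ be the optimal $M$-step cost from state $x$ at time $t$ under the model $\theta$. The RHC for $\theta$ applies the first input of a minimizer.

**Lemma 1.** *Under Assumption 1, Assumption 3 holds in each of the following cases.*

*(i) The function $f$ is $\alpha_f$-Lipschitz in $x$. There are $\overline\alpha\ge\underline\alpha$ and $\overline\gamma>0$ such that $V^t_M\le\overline\alpha\sigma(x)+\overline\gamma E_t$ for all $t$, $x$, disturbances and $\theta\in\Theta$. The preview satisfies $M>\kappa^2+1$, where $\kappa=\overline\alpha/\underline\alpha$. Then $\pi_\theta$ can be the RHC, with*

$$\gamma_0=M\overline\gamma\,\frac{M-1+\kappa}{M-1-\kappa^2}.$$

*This is strictly smaller than the level $\gamma_c$ of [1, Theorems 1 and 2].*

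*(ii) There are $C_0,L_0$ and $\lambda\in(0,1)$ such that the following holds for each $\theta\in\Theta$. Any two trajectories of model $\theta$ with the same inputs and disturbances satisfy $\|x_t-x_t'\|\le C_0\lambda^{t-t_0}\|x_{t_0}-x'_{t_0}\|$. On this model, some deterministic policy with preview $M$ achieves*

$$\sum_{j=t_0}^{t-1}c_j(x_j,u_j)\le L_0\,\sigma(x_{t_0})+\gamma_0\sum_{j=t_0}^{t+M-1}\|w_j\|^2\qquad(t>t_0)$$

*from every initial time and state. Then Assumption 3 holds with this same $\gamma_0$.*

The proof is in Appendix A. In case (ii), $\gamma_0$ can be any level achieved with knowledge of the system, including the optimal level when it is attained.

### 5.2 Analysis for the Unknown System

The selections in Step 2 divide $\{1,\dots,T\}$ into epochs. Let $\theta_i$ be the model used in epoch $i$, let $\ell_i$ be the length of the epoch, and let $\mu_i$ be its largest one-step prediction error. The next lemma bounds the cost of learning in terms of these quantities.

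**Lemma 2.** *Under Assumptions 1–3, Algorithm 1 satisfies, for every $\delta\in[0,1]$,*

$$R^p_T(\gamma_0+\delta)\le C+C\sum_i\min\{1,\ \ell_i\mu_i,\ \mu_i/\delta\},$$

*where the last entry is omitted if $\delta=0$.*

The proof is in Appendix B. The entry $\mu_i/\delta$ is the source of the trade-off. A wrong model survives only while $p_t$ is large, and during that time the conceded attenuation pays for its errors. It remains to bound the $\mu_i$.

**Lemma 3.** *Let $y_1,\dots,y_\nu\in I$ and $g_1,\dots,g_\nu\in\mathcal H^k(1)$ satisfy $|g_i|\le1$ and $g_i(y_l)=0$ whenever $i<l$. There is a constant $C_{d,k}$, depending only on $d$ and $k$, such that:*

*(i) for every $\varepsilon>0$, at most $C_{d,k}\,\varepsilon^{-d/k}$ indices have $|g_i(y_i)|\ge\varepsilon$;*

*(ii) if $y_i=\psi(s_i)$ with $s_1\le\dots\le s_\nu$, then $\sum_i|g_i(y_i)|^{d/k}\le C_{d,k}$.*

The proof is in Appendix C. The ordering in (ii) cannot be dropped. For $d=k=1$, list the dyadic rationals in $(0,1)$ by decreasing denominator, starting from $2^l$. Let $g_i$ be the distance to the set consisting of $0$, $1$ and the later points. Then the sum in (ii) equals $l/2$.

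We can now state the main guarantee.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with the Peano rule satisfies*

$$R^p_T(\gamma_0+\delta)\le C\,\rho(T,\delta)$$

*for all $T\ge1$, all $\delta\in[0,1]$, all $\theta^*\in\Theta$, and all admissible costs and disturbances. If $k\ne d$, the same bound holds for every selection rule. If $k=d$, it holds for every selection rule with an additional factor $\log(2T)$.*

*Proof.* Let $j$ be a time at which the error $\mu_i$ occurs in epoch $i$. Let $v$ be a unit vector in the direction of that error, chosen arbitrarily if $\mu_i=0$. Define

$$g_i(\theta)=B^{-1}v^\top\big(x_{j+1}-f(x_j,u_j,w_j;\theta)\big).$$

Then $g_i\in\mathcal H^k(1)$ and $g_i(\theta^*)=0$, so $|g_i|\le1$. Also $g_i(\theta_i)=\mu_i/B$. Later models are consistent with the transition at time $j$, so $g_i(\theta_l)=0$ for $l>i$. By Lemma 3(i), the $i$-th largest of the numbers $\mu_1,\mu_2,\dots$ is at most $Ci^{-k/d}$.

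Fix an integer $h\ge1$. In Lemma 2, use the entry $\ell_i\mu_i$ for all epochs other than the $h$ with the largest errors. Since $\sum_i\ell_i=T$,

$$R^p_T(\gamma_0+\delta)\le C+C\sum_{i=1}^{h}\min\{1,\ i^{-k/d}/\delta\}+C\,T h^{-k/d}.\tag{5}$$

The choice $h=\lceil T^{d/(d+k)}\rceil$ gives $CT^{d/(d+k)}$ for every $\delta\ge0$. For the other entry of (1), let $\delta>0$.

- If $k>d$, let $h\to\infty$ in (5). Splitting the series at $i=\lceil\delta^{-d/k}\rceil$ gives $C\delta^{-d/k}$.
- If $k<d$, we may assume $\delta T\ge1$, since otherwise the first entry of (1) is the smaller. The choice $h=\lceil\delta T\rceil$ gives $C\delta^{-1}(\delta T)^{1-k/d}+CT(\delta T)^{-k/d}\le C\delta^{-k/d}T^{1-k/d}$.
- If $k=d$, Lemma 2 gives $C+C\delta^{-1}\sum_i\mu_i$. Under the Peano rule, $\sum_i\mu_i\le C$ by Lemma 3(ii). Under any rule, $\sum_i\mu_i\le C\sum_{i\le T}1/i\le C\log(2T)$. $\blacksquare$

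The level can also adapt to the true system. Suppose (3) holds with a lower semicontinuous level $\gamma_0(\theta)$, and select a minimizer of $\gamma_0(\cdot)$ over $\Theta_t$. Every selected model then has $\gamma_0(\theta_i)\le\gamma_0(\theta^*)$, and the proof uses (3) only for selected models. Hence the bounds for arbitrary selection rules hold with $\gamma_0=\gamma_0(\theta^*)$.

Taking $\delta=\min\{1,\gamma_c-\gamma_0\}$ gives the comparison with [1].

**Corollary 1.** *Under Assumptions 1–2 and the conditions of Lemma 1(i), Algorithm 1 with the RHC and the Peano rule has $R^p_T(\gamma_c)=O(1)$ if $k\ge d$, and $R^p_T(\gamma_c)=O(T^{1-k/d})$ if $k<d$.*

Thus the known-system guarantee of [1] holds for unknown systems whenever the $\theta$-derivatives of $f$ up to order $d$ exist and are jointly continuous. The estimator, the convexity and the time-invariant costs required in [1, Theorem 2] are not needed. In exchange, we assume smoothness in $\theta$ and knowledge of $\sigma$, and we impose the stability and cost-to-go bounds on every candidate in $\Theta$.

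### 5.3 Lower Bounds

**Theorem 2.** *Fix $d$, $k$ and $M$. There is $c_0=c_0(d,k)>0$ such that the following statements hold for all randomized policies, even those told the entire disturbance sequence in advance.*

*(i) For every $T\ge2$ and $\delta\in[0,1]$, there is a family of systems satisfying Assumptions 1–3 with $\Theta=I$, $\gamma_0=\underline\alpha=w_c=B=1$, $\alpha_c=\overline\sigma=L=2$ and $n=O(\log T)$, and a disturbance sequence, for which every policy has*

$$\sup_{\theta^*}\mathbb E\,R^p_T(1+\delta)\ge c_0\,\rho(T,\delta).$$

*(ii) If $k<d$, there is a single family with scalar state, satisfying Assumptions 1–3 with $\gamma_0=0$, with the following property. For every $\gamma\ge0$ and all sufficiently large $T$, some disturbance sequence forces every policy to have*

$$\sup_{\theta^*}\mathbb E\,R^p_T(\gamma)\ge c_0\,T^{1-k/d}.$$

The proof is in Appendix D. Since the constant in Theorem 1 does not depend on $n$, part (i) shows that $\rho$ is the minimax order over the class. Part (ii) shows that the threshold $k=d$ and the exponent $1-k/d$ are already sharp for $n=1$. We do not determine whether fixing $n$ permits a better rate as $\delta\to0$, and we have not optimized the dependence of the constants on $d$ and $k$.

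## Appendix A: Proof of Lemma 1

We abbreviate $c_j=c_j(x_j,u_j)$.

**(i)** Write $V^j(x)=V^j_M(x,w_{j:j+M-1};\theta)$. The assumed bound on $V^t_M$ also holds for shorter horizons, with only the disturbances inside the shorter horizon. To see this, pad the disturbances with zeros and use the nonnegativity of the costs.

Let $\tilde x_j=x_j,\tilde x_{j+1},\dots,\tilde x_{j+M-1}$ be the states planned at time $j$. Some $l\in\{j+1,\dots,j+M-1\}$ has $\underline\alpha\sigma(\tilde x_l)\le V^j(x_j)/(M-1)$. With $\beta=\kappa^2/(M-1)<1$, this gives

$$\overline\alpha\sigma(\tilde x_l)\le\frac{\kappa}{M-1}\big(\overline\alpha\sigma(x_j)+\overline\gamma E_j\big)\le\beta c_j+\frac{\beta}{\kappa}\overline\gamma E_j .$$

Following the plan until time $l$ and continuing optimally from there shows that

$$V^{j+1}(\tilde x_{j+1})\le V^j(x_j)-c_j+\overline\alpha\sigma(\tilde x_l)+\overline\gamma E_{j+1}.$$

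The function $V^{j+1}$ is Lipschitz with constant $L_V=\alpha_c\sum_{i=0}^{M-1}\alpha_f^i$, and $x_{j+1}=\tilde x_{j+1}+\xi_j$. Hence

$$(1-\beta)c_j\le V^j(x_j)-V^{j+1}(x_{j+1})+\frac{\beta}{\kappa}\overline\gamma E_j+\overline\gamma E_{j+1}+L_V\|\xi_j\| .$$

Sum over $t_0\le j<t$. Each of $\sum_jE_j$ and $\sum_jE_{j+1}$ is at most $M\big(\sum_{j=t_0}^{t-1}\|w_j\|^2+E_t\big)$. Also $V^t\ge0$ and $V^{t_0}(x_{t_0})\le\max\{\overline\alpha,\overline\gamma\}\,p_{t_0}$. This proves (3) with $\gamma_0=M\overline\gamma(1+\beta/\kappa)/(1-\beta)$, which is the stated value.

The level in [1] is

$$\gamma_c=\overline\gamma\Big(1+\frac1\kappa\Big)\frac{(M-1)(1-a)+1}{(1-a)^2},\qquad 0<1-a<\frac{1-\beta}{\kappa}.$$

Therefore $\gamma_c\ge M\overline\gamma(1+1/\kappa)/(1-a)>\gamma_0$.

**(ii)** Let $\pi_\theta$ run the given policy on a simulated copy $\hat x$ of model $\theta$, with $\hat x_{t_0}=x_{t_0}$, and apply the same inputs to the real system.

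For $t_0\le i\le j$, let $z^i_j$ be the state of model $\theta$ at time $j$ when it is started from $x_i$ at time $i$ and driven by these inputs and disturbances. Then $z^{t_0}_j=\hat x_j$ and $z^j_j=x_j$. For $i<j$, the trajectories $z^{i+1}$ and $z^i$ differ by $\xi_i$ at time $i+1$. Thus

$$\|x_j-\hat x_j\|\le C_0\sum_{i=t_0}^{j-1}\lambda^{j-1-i}\|\xi_i\| .$$

The real total cost therefore exceeds the simulated one by at most $\frac{\alpha_cC_0}{1-\lambda}\sum_i\|\xi_i\|$. The simulated cost is at most $L_0\sigma(x_{t_0})+\gamma_0\sum_{j=t_0}^{t-1}\|w_j\|^2+\gamma_0E_t$. This proves (3). $\blacksquare$

## Appendix B: Proof of Lemma 2

Let the epochs start at $1=t_1<\dots<t_\nu\le T$, and set $t_{\nu+1}=T+1$. Let $\xi_t$ be the prediction error at time $t$. For $t$ in epoch $i$, define

$$A_t=\sum_{j=t_i}^{t-1}\|\xi_j\|,\qquad a_i=\sum_{j=t_i}^{t_{i+1}-1}\|\xi_j\|,\qquad q_i=\sum_{j=t_i}^{t_{i+1}-1}p_j .$$

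By Assumptions 1–2, $\mu_i\le B$ and $p_t\le\bar p:=\overline\sigma+Mw_c^2$. The refitting rule gives $A_t\le p_t$ throughout each epoch, and $p_{t_{i+1}}<a_i$ for $i<\nu$.

Put $J=\sum_{t\le T}c_t$, $W=\sum_{t\le T}\|w_t\|^2$ and $\Delta=J-\gamma_0W$. Summing (3) over the epochs gives

$$\Delta\le2L\bar p+3L\sum_ia_i .\tag{6}$$

Clearly $a_i\le\ell_i\mu_i$. Applying $A_t\le p_t$ at the last time of the epoch gives $a_i\le\bar p+B$. With (6), this proves the case $\delta=0$.

Now let $\delta>0$. Summing over the times $t$ in epoch $i$,

$$a_i^2=\sum_t\big(2A_t\|\xi_t\|+\|\xi_t\|^2\big)\le2\mu_iq_i+\mu_ia_i .$$

Since $a_i\ge\mu_i$, we get $(a_i-\mu_i)^2\le a_i(a_i-\mu_i)\le2\mu_iq_i$. For any $\eta\in(0,1]$, it follows that

$$a_i\le\mu_i+\sqrt{2\mu_iq_i}\le\eta q_i+2\mu_i/\eta .$$

Combining the three bounds on $a_i$,

$$a_i\le\eta q_i+b_i,\qquad b_i=\min\{\bar p+B,\ \ell_i\mu_i,\ 2\mu_i/\eta\}.\tag{7}$$

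Because $c_t\ge\underline\alpha\sigma(x_t)$,

$$\sum_iq_i\le\frac{J}{\underline\alpha}+MW+M\bar p=\frac{\Delta}{\underline\alpha}+\Big(\frac{\gamma_0}{\underline\alpha}+M\Big)W+M\bar p.\tag{8}$$

Take $\eta=\eta_0\delta$, where $\eta_0$ is the largest number in $(0,1]$ with $3L\eta_0\max\{1/\underline\alpha,\ \gamma_0/\underline\alpha+M\}\le1/2$. If $\Delta\le0$ there is nothing to prove. Otherwise (6)–(8) give

$$\Delta\le\tfrac12\Delta+\tfrac12\delta W+C+3L\sum_ib_i .$$

Thus $\Delta-\delta W\le C+6L\sum_ib_i$, which proves the lemma. $\blacksquare$

## Appendix C: Proof of Lemma 3

All constants here depend only on $d$ and $k$. Let $r=\lceil k\rceil$, let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $r$, and let $D=\dim\mathcal P$.

We use two classical facts about a nonzero $P\in\mathcal P$ on an axis-parallel cube $Q$ of side $H$. Markov's inequality, applied in each coordinate, gives

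$$|P(y)-P(z)|\le2dr^2H^{-1}\|P\|_Q\,\|y-z\|_\infty\qquad(y,z\in Q).\tag{9}$$

The Brudnyi–Ganzburg inequality [22] states that $\|P\|_Q\le(4d|Q|/|S|)^r\|P\|_S$ for every $S\subseteq Q$ of positive measure. Hence

$$\big|\{y\in Q:\ |P(y)|\le\lambda\|P\|_Q\}\big|\le4d\,\lambda^{1/r}|Q|\qquad(\lambda>0).\tag{10}$$

Write $m_i=|g_i(y_i)|$ and delete the indices with $m_i=0$. The remaining points $y_i$ are distinct. Choose $s_i$ with $\psi(s_i)=y_i$, using the given values in part (ii). At most one $s_i$ equals $1$, and we delete that index too. This changes the count in (i) and the sum in (ii) by at most one, and (i) is trivial for $\varepsilon>1$.

Put $G_i=g_i\circ\psi$, so that $G_i(s_l)=0$ for $i<l$. All intervals below have the form $[a,b)\subseteq[0,1)$.

**Step 1: a large function has few zeros.** We claim that there is $C_1$ with the following property. Let $J$ be an interval, and suppose $\|G_i\|_J\ge R|J|^{k/d}$ with $R>0$. Cut $J$ into $2^j$ equal pieces. Then the fraction of pieces that contain a zero of $G_i$ is at most

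$$C_1\big(R^{-1}+2^{-j/d}\big)^{1/r}.\tag{11}$$

By enlarging $C_1$, we may assume $R\ge2K^k$. By (4), $\psi(J)$ lies in a cube $Q\subseteq I$ of side $H=\min\{1,K|J|^{1/d}\}\ge|J|^{1/d}$. Choose $P\in\mathcal P$ with $\|g_i-P\|_Q\le K^k|J|^{k/d}$. Then $\|P\|_Q\ge\frac R2|J|^{k/d}$, and so

$$\|g_i-P\|_Q\le2K^kR^{-1}\|P\|_Q .$$

If $s$ lies in the same piece as a zero of $G_i$, then (4) and (9) give

$$|P(\psi(s))|\le\lambda\|P\|_Q,\qquad\lambda=2K^kR^{-1}+2dr^2K\,2^{-j/d}.$$

Since $\psi$ preserves measure, (10) shows that these pieces have total length at most $4dK^d\lambda^{1/r}|J|$. This proves (11).

**Step 2: repeated errors force growth.** Fix $R_0\ge1$ and an integer $j_0\ge2$ such that

$$C_1\big(R_0^{-1}+2^{-(j_0+1)/d}\big)^{1/r}\le1/16.\tag{12}$$

Set $\Gamma=1+R_0\,2^{1+2k/d}$ and $\Lambda=(1+D\Gamma^D)K^k$. Assign each index $i$ to the dyadic interval $J_i\ni s_i$ determined by

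$$\Lambda|J_i|^{k/d}\le m_i<\Lambda(2|J_i|)^{k/d}.\tag{13}$$

This interval exists because $0<m_i\le1<\Lambda$.

Suppose at least $j\ge1$ indices are assigned to $J$, and let $i_1<\dots<i_j$ be the first $j$ of them. We claim that one of these indices $i$ satisfies

$$\|G_i\|_J\ge R_0\,2^j\,(2^{j+1}|J|)^{k/d}.\tag{14}$$

The set $\psi(J)$ has positive measure by (4), so $\|\cdot\|_{\psi(J)}$ is a norm on $\mathcal P$. Put $\tau=K^k|J|^{k/d}$, and choose $P_l\in\mathcal P$ with $\|g_{i_l}/\tau-P_l\|_{\psi(J)}\le1$ for $1\le l\le j$. Let $\mathcal K_l$ be the union of the closed unit ball of $\mathcal P$ with $\{P_1,\dots,P_l\}$. In fixed coordinates on $\mathcal P$, define

$$\Delta_l=\max\{|\det(v_1,\dots,v_D)|:\ v_1,\dots,v_D\in\mathcal K_l\}>0\qquad(0\le l\le j).$$

At the point $y_{i_l}$, every member of $\mathcal K_{l-1}$ has absolute value at most $1$, because the earlier functions vanish there. On the other hand, $|P_l(y_{i_l})|\ge D\Gamma^D$ by (13). Expand $P_l$ in a basis that attains $\Delta_{l-1}$. Some coefficient must have absolute value at least $\Gamma^D$. Replacing the corresponding basis vector by $P_l$ shows that $\Delta_l\ge\Gamma^D\Delta_{l-1}$. Therefore

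$$\Gamma^{Dj}\Delta_0\le\Delta_j\le\max\Big\{1,\ \max_l\|P_l\|_{\psi(J)}\Big\}^D\Delta_0 .$$

So some $l$ has $\|P_l\|_{\psi(J)}\ge\Gamma^j$, and hence $\|G_{i_l}\|_J\ge(\Gamma^j-1)\tau$. Since $\Gamma^j-1\ge(\Gamma-1)^j\ge R_0\,2^j\,2^{(j+1)k/d}$, this proves (14).

**Step 3: intervals with many indices are rare.** Call a dyadic interval $J$ *active* if some index $i$, its *witness*, has

$$s_i\in J\quad\text{and}\quad\|G_i\|_J\ge R_0(2|J|)^{k/d}.$$

For $j\ge0$, let $\mathcal E_j$ be the set of dyadic intervals with at least $j+1$ assigned indices. Put $\omega_0=1$ and $\omega_j=2C_1\,2^{-j/(dr)}$ for $j\ge1$, and let $\omega=\sum_{j\ge0}\omega_j<\infty$. We claim:

> (∗) Each $J\in\mathcal E_j$ lies in a dyadic interval $\hat J$ of length $2^j|J|$, and $\hat J$ is active. The members of $\mathcal E_j$ with a given $\hat J$ have total length at most $\omega_j|\hat J|$.

For $j=0$, this follows from (14) applied with one index. Let $j\ge1$. By (14) and $|G_i|\le1$, we have $2^{j+1}|J|\le1$. Thus $\hat J$ exists, and (14) shows that it is active.

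Among the members of $\mathcal E_j$ with this $\hat J$, choose the one whose $j$-th assigned index is smallest, and take $i$ from (14) for that member. For every member with this $\hat J$, the $(j+1)$-th assigned index exceeds $i$. Each such member therefore contains a zero of $G_i$. Since $\|G_i\|_{\hat J}\ge2^j|\hat J|^{k/d}$, applying (11) to $\hat J$ with $R=2^j$ proves (∗).

**Step 4: proof of (i).** Consider only intervals $J$ of length $2^{-l}$. For each fixed $j$, their distinct ancestors $\hat J$ are disjoint. By (∗), at most $\omega_j2^l$ of these intervals belong to $\mathcal E_j$. Summing over $j$, at most $\omega2^l$ indices have $|J_i|=2^{-l}$.

If $m_i\ge\varepsilon$ and $|J_i|=2^{-l}$, then (13) gives $2^l<2(\Lambda/\varepsilon)^{d/k}$. Summing over these $l$ proves (i).

**Step 5: proof of (ii).** By (13) and (∗),

$$\sum_im_i^{d/k}\le2\Lambda^{d/k}\sum_{j\ge0}\sum_{J\in\mathcal E_j}|J|\le2\Lambda^{d/k}\,\omega\sum_{J\text{ active}}|J|.\tag{15}$$

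It remains to bound the last sum. The rightmost dyadic intervals, one at each level, have total length $2$. Every other active interval has a right neighbour of the same length. Let $\mathcal F$ be the set of these neighbours.

Let $F\in\mathcal F$ be the right neighbour of an active interval $J$ with witness $i$. Cut $F$ into $2^{j_0}$ equal pieces. Apply (11) to $J\cup F$, cut into $2^{j_0+1}$ pieces. By (12), at most $2^{j_0}/8$ pieces of $F$ contain a zero of $G_i$.

Now we use the ordering. If $s_l\in F$, then $s_l>s_i$, so $l>i$ and $G_i(s_l)=0$. Hence at most $2^{j_0}/8$ pieces of $F$ contain any of the points $s_l$.

Consider $F'\in\mathcal F$ with $F'\subseteq F$ and $|F'|\le2^{-j_0}|F|$. It lies in one piece of $F$. Its left neighbour is active and so contains some $s_l$. Thus the piece containing $F'$ is the first piece of $F$, or contains some $s_l$, or immediately follows a piece of $F$ that does. There are at most $1+2^{j_0}/4\le2^{j_0}/2$ such pieces. Consequently, all such $F'$ together cover at most half of $F$.

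Split $\mathcal F$ into $j_0$ classes according to the dyadic level modulo $j_0$. Within a class, the members strictly contained in a member $F$ cover at most half of $F$. So the members of the class that have exactly $h$ strict ancestors in the class have total length at most $2^{-h}$. Each class therefore has total length at most $2$, and

$$\sum_{J\text{ active}}|J|\le2+2j_0 .$$

With (15), this proves (ii). $\blacksquare$

## Appendix D: Proof of Theorem 2

Fix a smooth function $\phi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $(-1,1)^d$. By Taylor's theorem and scaling, there is $c_1=c_1(d,k)\in(0,1]$ such that

$$\theta\mapsto c_1h^k\,\phi\big((\theta-y)/h\big)\ \text{ belongs to }\mathcal H^k(1)\quad\text{for all }y\in\mathbb R^d,\ h\in(0,1].\tag{16}$$

In both parts we divide $I$ into $q^d$ equal cubes and draw $\theta^*$ uniformly from their centres. By conditioning on the random seed of the policy, it suffices to bound the average of $R^p_T$ over $\theta^*$ for deterministic policies.

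**(i) The family.** Fix an integer $T'$ with $2\le T'\le T$, to be chosen below. Put

$$X=\max\{4\delta T',\ T'^{\,d/(d+k)}\}.$$

Let $q$ be the least even positive integer with $N:=q^d\ge X$. Then $N\le3^dX$. Set

$$\varepsilon=c_1q^{-k},\qquad e=\varepsilon T'/N=c_1T'N^{-(d+k)/d}\le1 .$$

Let $\mathcal U$ consist of $N$ points of $\{0,1\}^m$, where $m=\lceil\log_2N\rceil$. Label the cubes by $\mathcal U$, and let $\theta_u$ be the centre of cube $u$. The state is $x=(y,z)\in\mathbb R\times\mathbb R^m$, and $\mathcal W$ is the closed unit ball. Define

$$f(x,u,w;\theta)=\Big(\|w\|^2+\varepsilon\big[1-\phi(q(\theta-\theta_u))\big],\ u\Big),$$

$$c_t(x,u)=|y|+\min\{|y|,\ \|u-z\|\},\qquad\sigma(x)=|y| .$$

Take $y_1=e$ and any $z_1\in\mathcal U$. By (16), Assumptions 1–2 hold with $\mathcal X=[0,2]\times\mathcal U$ and the stated constants.

Let $\pi_\theta$ always apply the label $u$ of a fixed cube containing $\theta$. Its predicted next state is $(\|w_j\|^2,u)$, which has cost $\|w_j\|^2$ under the input $u$. Thus $c_{j+1}\le\|w_j\|^2+2\|\xi_j\|$, and $c_{t_0}\le2\sigma(x_{t_0})$. This gives Assumption 3 with $\gamma_0=1$ and $L=2$. No smaller attenuation is possible even when $\theta^*$ is known, because every policy has $c_{t+1}\ge\|w_t\|^2$.

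**The bound.** Choose $\|w_t\|^2=e$ for $t\le T'$ and $w_t=0$ afterwards. Write $\theta^*=\theta_{u^*}$. Every input other than $u^*$ produces $y_{t+1}=\|w_t\|^2+\varepsilon$.

Consider the reference run in which the policy receives this response to every input. Let $S$ consist of the first $N/2$ distinct inputs it uses up to time $T'$, or all of them if there are fewer. The set $S$ does not depend on $u^*$, so $u^*\notin S$ with probability at least $1/2$. The real run agrees with the reference run up to and including the first use of $u^*$.

Every step $t\le T'$ costs at least $e$. If $u^*\notin S$, one of two things happens.

- The policy uses $u^*$ by time $T'$. It has then changed its input at least $N/2$ times, and each change costs at least an additional $e$.
- The policy does not use $u^*$ by time $T'$. Then each of the steps $2,\dots,T'$ costs at least an additional $\varepsilon$.

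Now $eN/2=\varepsilon T'/2$ and $\varepsilon(T'-1)\ge\varepsilon T'/2$. Also $\delta eT'\le\varepsilon T'/4$, because $N\ge4\delta T'$. The total disturbance energy is $eT'$, so $R^p_T(1+\delta)\ge\varepsilon T'/4$ whenever $u^*\notin S$. Hence

$$\mathbb E\,R^p_T(1+\delta)\ge\frac{\varepsilon T'}8\ge\frac{c_1}{8\cdot3^k}\,T'X^{-k/d}.\tag{17}$$

If $k\le d$ or $\delta=0$, take $T'=T$. Then $T'X^{-k/d}\ge4^{-k/d}\rho(T,\delta)$.

Otherwise take $T'=\min\{T,\lceil2\delta^{-(d+k)/k}\rceil\}$. Then $T'\le3\delta^{-(d+k)/k}$, which gives $\delta T'\le3T'^{\,d/(d+k)}$ and $X\le12\,T'^{\,d/(d+k)}$. Thus

$$T'X^{-k/d}\ge12^{-k/d}\,T'^{\,d/(d+k)}\ge12^{-k/d}\rho(T,\delta).$$

In both cases (17) gives the claimed bound. Finally, $N\le4\cdot3^dT$, so $n=m+1=O(\log T)$.

**(ii)** Take $\mathcal U=\Theta=I$, $\mathcal W=[0,1]$, $x_1=0$ and $c_t(x,u)=\sigma(x)=|x|$. Define

$$f(x,u,w;\theta)=c_1w\Big[1-\phi\big((\theta-u)/w^{1/k}\big)\Big]\quad(w>0),\qquad f(x,u,0;\theta)=0 .$$

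This function is continuous, and (16) gives Assumption 2 with $B=1$. The constant input $u=\theta$ has predicted next state $0$, so Assumption 3 holds with $\gamma_0=0$ and $L=1$.

Given $T$, let $q=\lceil(2^{d+1}T)^{1/d}\rceil$ and $w_t=q^{-k}$ for all $t$. For any input $u$, at most $2^d$ centres $\theta$ have $\phi(q(\theta-u))\ne0$. Consider the reference run in which every response is $c_1q^{-k}$. Its first $T$ inputs meet at most $2^dT\le q^d/2$ centres in this way. With probability at least $1/2$, the real run therefore coincides with the reference run. Hence

$$\mathbb E\,R^p_T(\gamma)\ge\tfrac12\big(c_1(T-1)q^{-k}-\gamma Tq^{-2k}\big).$$

For all sufficiently large $T$, this is at least $c_1Tq^{-k}/4\ge c_0T^{1-k/d}$. $\blacksquare$
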